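# The Exact Approximation Threshold of Utility Based Influence Maximization with Monotone Utilities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In utility based influence maximization, two messages spread independently from disjoint seed sets under a common budget. A user yields utility $u_1$, $u_2$ or $u_{12}$ according to whether she receives only the first message, only the second, or both. Sabato, Azaria and Hazon obtained a $\frac12$-approximation when $\max(u_1,u_2)\le u_{12}\le u_1+u_2$.

We remove the upper bound on $u_{12}$ and determine the best possible ratio. For $u_{12}\ge\max(u_1,u_2)$ it equals
$$\min\{\gamma,\ \gamma(1-1/e)+(1-\gamma)(1-1/e)^2\},\qquad \gamma=\min\Big\{1,\frac{u_1+u_2}{u_{12}}\Big\}.$$
A randomized polynomial-time algorithm comes within any fixed $\varepsilon>0$ of this ratio. Exceeding it by $\varepsilon$ is NP-hard, even if the less valuable message is at least as viral on every edge. We also characterize the non-monotone utilities for which $1-1/e$ remains attainable.

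**KEYWORDS:** Influence maximization, Social networks, Hardness of approximation

## 1 INTRODUCTION

An organization that campaigns on a social network often has more than one message. A health authority may have an entertaining clip that is shared readily, and a medical explanation that is shared less often but persuades more people. It must decide which users to approach, and with which message.

Sabato, Azaria and Hazon [15] formalized this decision as the Utility Based Influence Maximization (UBIM) problem. Their main theorem says that the objective is monotone and bisubmodular when $\max(u_1,u_2)\le u_{12}\le u_1+u_2$, so that the greedy algorithm obtains half of the optimum.

Either inequality can fail. The clip may prepare a user for the explanation, making the pair worth more than the sum of its parts. It may also trivialize the subject and weaken the explanation. These two cases are left open in [15], as are user-dependent utilities.

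This paper makes three contributions. Throughout, ratios are up to an arbitrarily small fixed $\varepsilon$.

- We attain the ratio stated in the abstract for every monotone utility. It is $1-1/e$ in the range of [15], and it stays at least $\frac12$ up to $u_{12}=2(u_1+u_2)$. The algorithm also handles user-dependent monotone utilities.
- We prove matching NP-hardness for every monotone utility. The hard instances respect the motivating assumption of [15], that the less valuable message spreads at least as easily.
- We determine exactly which non-monotone utilities admit the ratio $1-1/e$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

The disjointness of the seed sets is central to both directions. For the algorithm it is an obstacle, since it makes the arrivals of the two messages negatively correlated when we want them to coincide. In the reduction, it prevents a solution from sending the viral message from the same seeds as the effective one.

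## 2 RELATED WORK

Kempe et al. [9] gave a $(1-1/e-\varepsilon)$-approximation for a single message, which is optimal by Feige's theorem on maximum coverage [7]. The guarantee in [15] rests on the greedy analysis of Ohsaka and Yoshida [13] for monotone $k$-submodular functions, which Sakaue [16] extended to matroids.

Several campaigns can also be treated as one submodular function on node–message pairs; see, for example, Lakhotia and Kempe [11]. In the range of [15], this view and the matroid algorithm of Calinescu et al. [6] already lead to $1-1/e-\varepsilon$. We do not claim that case as new. Outside that range the objective need not be submodular.

Lu et al. [12] study complementary products and obtain instance-dependent guarantees. Banerjee et al. [2] obtain $1-1/e-\varepsilon$ for supermodular valuations, in a model where all items use the same live edges and a seed may receive a bundle. Neither feature is present in UBIM. Garimella et al. [8] and Becker et al. [4] study balanced exposure, and the latter derive hardness from dense subgraph problems. Tu et al. [17] maximize the number of users reached by both campaigns, which corresponds to the objective with $u_1=u_2=0$.

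The closest work in technique is that of Barman et al. [3]. They match an LP rounding with NP-hardness for concave coverage problems through a comparison with Poisson variables, and we follow this plan. Their comparison relies on concavity, which fails for complementary messages, so we prove a different one (Lemma 5.3). We also use reverse reachable sets [5], a form of Feige's partition systems [7], and Khot's smooth Label Cover [10].

## 3 PRELIMINARIES

### 3.1 Elementary estimates

Let
$$\rho=1-1/e,\qquad \kappa=\frac{1-\rho}{\rho^2}=0.9206\ldots,\qquad g(t)=1-e^{-t},\qquad d(t)=t-g(t).$$
By concavity, $g(t)\ge\rho t$ on $[0,1]$. Direct expansion gives
$$d(p+q)=d(p)+d(q)+g(p)g(q).\tag{1}$$
For $t>0$, the inequality $\tanh(t/2)\le t/2$ gives
$$t/g(t)\ge1+t/2,\qquad d(t)/g(t)\ge t/2.\tag{2}$$
Finally, let
$$\Psi(t)=\frac{d(t)}{g(t)^2}=\int_0^1\frac{y\,dy}{1-y\,g(t)},$$
with $\Psi(0)=\frac12$. The integral shows that $\Psi$ is increasing on $\mathbb R$. We have $\Psi(1)=\kappa$ and $\Psi(-1)=(e-2)/(e-1)^2>\frac15$.

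### 3.2 Label Cover

An instance of Label Cover is a biregular bipartite multigraph with sides $L,R$, together with a map $\phi_f:\Sigma_L\to\Sigma_R$ for each edge $f$. A labeling satisfies $f$ if $\phi_f$ sends its left label to its right label. The value of the instance is the largest fraction of edges satisfied by a labeling. The instance is *$t$-smooth* if, at every left vertex, any two distinct labels have the same image on at most a $1/t$ fraction of the incident edges.

**Theorem 3.1** ([1, 7, 10, 14]). *For every $\delta>0$ and integer $t\ge1$, there are fixed alphabets for which it is NP-hard to distinguish $t$-smooth instances of value $1$ from those of value at most $\delta$.*

Without smoothness, this is the standard consequence of the PCP and parallel repetition theorems. We recall how smoothness is added. Take $L^t$ as the left side, labeled by tuples. An edge chooses a coordinate and an original edge $f$ at that coordinate. It leads to the tuple in which this coordinate is replaced by the right end of $f$. Its map applies $\phi_f$ there and the identity elsewhere. The new edges split into copies of the original instance, so both cases are preserved. Two labels that differ in a coordinate can collide only if that coordinate is chosen.

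## 4 THE MODEL

We use the model of [15]. Each edge $v\to w$ of a directed graph on a set $V$ of $n$ nodes is *live* for message $i\in\{1,2\}$ with probability $p_i^{vw}$, independently over edges and messages. Given disjoint seed sets $S_1,S_2$, a node receives message $i$ if it is reachable from $S_i$ along edges that are live for $i$. It yields utility $0,u_1,u_2$ or $u_{12}$ according to the set of messages received.

UBIM asks to maximize the expected total utility $\sigma(S_1,S_2)$ subject to $|S_1|+|S_2|\le B$, where $B\ge1$. We denote the optimum by OPT. Ratios of randomized algorithms are in expectation, and their outputs are always feasible.

The utilities are nonnegative rationals, not all zero, and we name the messages so that $u_1\ge u_2$. The triple $u$ is *monotone* if $u_{12}\ge\max(u_1,u_2)$. An instance is *ordered* if $p_1^{vw}\le p_2^{vw}$ on every edge. For monotone $u$, define
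$$\gamma=\min\Big\{1,\frac{u_1+u_2}{u_{12}}\Big\},\qquad \alpha(u)=\min\{\gamma,\ \gamma\rho+(1-\gamma)\rho^2\}.$$

**Theorem 4.1.** *Fix a monotone triple $u$ and $\varepsilon>0$.*

*(a) UBIM has a randomized polynomial-time $(\alpha(u)-\varepsilon)$-approximation. If instead each user $v$ has her own monotone triple $u^v$, given in the input, the ratio is $\min_v\alpha(u^v)-\varepsilon$.*

*(b) It is NP-hard to approximate UBIM within $\alpha(u)+\varepsilon$, even on ordered instances with all probabilities in $\{0,1\}$.*

**Theorem 4.2.** *Fix a triple with $u_{12}<u_1$. Suppose that $u_2=0$ or*
$$(e-1)(u_1-u_{12})\le\min\{u_2,\ (e-2)(u_1-u_2)\}.\tag{3}$$
*Then for every fixed $\varepsilon>0$ there is a randomized polynomial-time $(\rho-\varepsilon)$-approximation, and the ratio $\rho+\varepsilon$ is NP-hard. Otherwise, some ratio strictly below $\rho$ is NP-hard. When $u_1>u_2$, both hardness statements hold on ordered instances.*

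For example, take $u_1=2$ and $u_2=1$, as in the experiments of [15].

| $u_{12}$ | Guarantee in [15] | Threshold |
|---|---|---|
| below $e/(e-1)\approx1.582$ | none | strictly below $\rho$ |
| from $e/(e-1)$ to below $2$ | none | $\rho$ |
| from $2$ to $3$ | $1/2$ | $\rho$ |
| above $3$, up to $3(1+\kappa)\approx5.762$ | none | $\rho^2+3\rho(1-\rho)/u_{12}$ |
| above $3(1+\kappa)$ | none | $3/u_{12}$ |

The proofs share the following notation. Put $c=u_{12}-u_1-u_2$ and
$$H(X_1,X_2)=u_1g(X_1)+u_2g(X_2)+c\,g(X_1)g(X_2).$$
This is the expected utility of a user who receives the messages independently, with probabilities $g(X_1)$ and $g(X_2)$.

A *profile* $(z,X)$ consists of a distribution $z=(z_\emptyset,z_1,z_2,z_{12})$ on the subsets of $\{1,2\}$ and a vector $X$ with $X_i\ge m_i:=z_i+z_{12}$. Its value is $u(z)=u_1z_1+u_2z_2+u_{12}z_{12}$. It is *proper* if its entries are rational and $m_i>0$ whenever $X_i>0$.

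## 5 ALGORITHMS

### 5.1 The linear programming approach

Sample $N$ realizations of the live edges, and let $\hat\sigma$ be the average utility over them. A *target* $\tau$ is a node in one realization. Let $R_i^\tau$ be the set of nodes from which message $i$ reaches $\tau$.

Our linear program has nonnegative variables $x_{v,i}$, $z_1^\tau$, $z_2^\tau$, $z_{12}^\tau$ and $y_{vw}^\tau$, the last for **distinct** nodes $v\in R_1^\tau$ and $w\in R_2^\tau$. It maximizes $\frac1N\sum_\tau u(z^\tau)$ subject to
$$x_{v,1}+x_{v,2}\le1\quad(v\in V),\qquad \sum_{v,i}x_{v,i}\le B,$$
and, for every target (omitting $\tau$),
$$z_1+z_2+z_{12}\le1,\qquad z_i+z_{12}\le X_i:=\sum_{v\in R_i}x_{v,i},$$
$$\sum_{v,w}y_{vw}=z_{12},\qquad \sum_w y_{vw}\le x_{v,1},\qquad \sum_v y_{vw}\le x_{w,2}.\tag{4}$$
This is a relaxation, since a target that receives both messages receives them from two distinct seeds. Every feasible solution gives each target a profile $(z,X)$.

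**Algorithm 1.**

1. Sample the realizations. If $B<\varepsilon^{-4}$, maximize $\hat\sigma$ by enumeration and stop.
2. Solve the linear program and multiply all its variables by $1-\varepsilon$.
3. Let each node independently choose at most one message. Node $v$ chooses $i$ with probability $x_{v,i}$ if the utilities are monotone, and with probability $g(x_{v,i})$ otherwise.
4. Return these seeds if there are at most $B$ of them. Otherwise return $(\emptyset,\emptyset)$.

**Lemma 5.1.** *Suppose that $\varepsilon u_{12}\le u_1+u_2$ for every user, and that after Step 3 every target has expected utility at least $\alpha\,u(z^\tau)$. Then, for a suitable $N=\mathrm{poly}(n,1/\varepsilon)$, Algorithm 1 has ratio $\alpha-O(\varepsilon)$.*

*Proof.* Seeding a single user shows that $\mathrm{OPT}\ge\max(u_1,u_2)$ for her triple. Hence no utility exceeds $2\,\mathrm{OPT}/\varepsilon$. Hoeffding's inequality and a union bound over the $3^n$ seed assignments give $|\hat\sigma-\sigma|\le\varepsilon\,\mathrm{OPT}$ everywhere, with probability at least $1-\varepsilon$. It therefore suffices to compare with the optimum $\hat O$ of $\hat\sigma$, and to consider $B\ge\varepsilon^{-4}$.

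The expected value after Step 3 is at least $\alpha(1-\varepsilon)\hat O$. The number $Z$ of seeds is a sum of independent Bernoulli variables with mean at most $(1-\varepsilon)B$. Chebyshev's inequality gives $\Pr[Z>B]\le\varepsilon^2$.

Split the seeds into at most $3Z/B+1$ parts, each of size at most $\lfloor B/2\rfloor$. Every target receives its full set of messages from the union of at most two parts, and each such union is feasible. Utilities are nonnegative, so the value after Step 3 is at most $(3Z/B+1)^2\hat O$. Since $\mathbb E(3Z/B+1)^4=O(1)$, the Cauchy–Schwarz inequality bounds the expected loss in Step 4 by $O(\varepsilon)\hat O$. □

It remains to analyze one target. Let $a_1,a_2,a_{12}$ be the probabilities that after Step 3 it receives message 1, message 2, and both messages. Its expected utility is
$$u_1a_1+u_2a_2+c\,a_{12}.\tag{5}$$

### 5.2 Complementary messages

When $c>0$, disjointness reduces the last term of (5). We show that the other terms compensate for this loss. The first step is a scalar inequality. Put $E(X)=\kappa g(X)^2-d(X)$.

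**Lemma 5.2.** *We have $E\ge0$ on $[0,1]$. Moreover, if $p>0$, $0<q\le r$ and $X=p+r\le1$, then*
$$\kappa g(p)g(q)\le d(p)+\kappa(e^r-1)d(q)+e^r\,\frac{qE(X)}{X}.\tag{6}$$

*Proof.* For $t\ge0$ we have $\Psi(t)=\sum_{k\ge0}g(t)^k/(k+2)$. Since $g'=1-g$,
$$\Psi'(t)=\sum_{k\ge0}\frac{2g(t)^k}{(k+2)(k+3)}.$$
This is increasing, so $\Psi$ is convex on $[0,1]$ and $\kappa-\Psi(X)\ge(\kappa-\frac12)(1-X)$.

The function $(2+X)g(X)^2/X^2$ is decreasing. Indeed, $e^X-1\ge X+X^2/2$ bounds its logarithmic derivative by
$$\frac1{2+X}+\frac2{e^X-1}-\frac2X\le-\frac1{2+X}.$$
The function is therefore at least $3\rho^2$ on $(0,1]$. Since $3\rho^2(\kappa-\frac12)=0.504\ldots>\frac12$, we get
$$E(X)=g(X)^2\big(\kappa-\Psi(X)\big)\ge\frac{X^2(1-X)}{4+2X}.\tag{7}$$

Let $\lambda=p/q$, and divide the right side of (6) by $g(p)g(q)$. Apply (2), (7), $e^r-1\ge r(1+r/2)$ and $(1+r/2)(1+p/2)\ge1+X/2$. Term by term, the quotient is at least
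$$T=\Big(\frac\lambda2+\frac p4\Big)+\frac{\kappa(X-p)(2+X)}{4\lambda}+\frac{X(1-X)}{4p}.$$
We must show that $T\ge\kappa$. This is immediate if $\lambda\ge2\kappa$.

Otherwise, $T$ is decreasing in $p$ for fixed $\lambda$ and $X$. The condition $q\le r$ gives $p\le\lambda X/(1+\lambda)$. Substituting this value and using $0.9\le\kappa\le0.925$,
$$\begin{aligned}4\lambda(1+\lambda)(T-\kappa)&\ge2\lambda^2(1+\lambda)+\lambda^2X+\kappa X(2+X)+(1-X)(1+\lambda)^2-4\kappa\lambda(1+\lambda)\\&\ge2\lambda^3-0.7\lambda^2-1.7\lambda+1+0.9X^2-2(\lambda-0.4)X.\end{aligned}$$
The terms containing $X$ sum to at least $-(\lambda-0.4)^2/0.9$. Also, $2\lambda(\lambda-\frac34)^2\ge0$ gives $2\lambda^3\ge3\lambda^2-1.125\lambda$. The last line is thus at least
$$(1.07\lambda^2-1.7425\lambda+0.74)/0.9,$$
which is positive because $1.7425^2<4\cdot1.07\cdot0.74$. □

**Lemma 5.3.** *Suppose that each node $v$ independently emits signal 1 with probability $p_v$, signal 2 with probability $q_v$, and otherwise nothing. Let $X=\sum_vp_v$ and $Y=\sum_vq_v$. If $Y\le X\le1$ and $p_v+q_v\le X$ for every $v$, then*
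$$\Phi:=\Pr[\text{signal 1 occurs}]+\kappa\Pr[\text{both signals occur}]\ \ge\ Y+\rho(X-Y).$$

*Proof.* We may assume $X>0$. We replace the nodes one at a time. After its replacement, node $v$ emits the two signals independently, with probabilities $g(p_v)$ and $g(q_v)$. At every stage,
$$\Phi=(1+\kappa)\big(1-\Pr[\text{no 1}]\big)-\kappa\Pr[\text{no 2}]+\kappa\Pr[\text{no signal}].$$

Consider the replacement of a node with parameters $p,q$, and put $r=X-p\ge q$. Let $P$, $Q$ and $P_0$ be the probabilities that the other nodes emit no 1, no 2, and no signal. Comparing the products factor by factor gives $P\le e^{-r}$ and $P_0\le PQ$. By (1), the increase in $\Phi$ is
$$\kappa P_0\,d(p+q)-(1+\kappa)P\,d(p)-\kappa Q\,d(q)\ \le\ Q\Big[P\big(\kappa g(p)g(q)-d(p)\big)-\kappa(1-P)d(q)\Big].$$
If $\kappa g(p)g(q)\le d(p)$, this is nonpositive. Otherwise $p,q>0$ and the bracket is increasing in $P$. At $P=e^{-r}$, Lemma 5.2 bounds the bracket by $qE(X)/X$. In both cases the increase is at most $qE(X)/X$.

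After all replacements, the value is $g(X)+\kappa g(X)g(Y)$, and $g(Y)\ge g(X)Y/X$ by concavity. The original value is therefore at least
$$g(X)+\frac YX\big(\kappa g(X)^2-E(X)\big)=Y+\frac{g(X)}X(X-Y)\ge Y+\rho(X-Y).\qquad□$$

The hypothesis $p_v+q_v\le X$ cannot be dropped. The conclusion fails for $p=(\frac12-\xi,\xi)$ and $q=(\frac12,0)$ with small $\xi>0$. This is the reason for the constraints (4).

**Lemma 5.4.** *If $c>0$, every target has expected utility at least $\alpha(u)\,u(z)$ after Step 3.*

*Proof.* Put $q_w=\sum_vy_{vw}$. Since $z_{12}\le m_1\le X_1$, we can choose numbers $p_v$, supported on $R_1$, such that
$$\sum_wy_{vw}\le p_v\le x_{v,1},\qquad\sum_vp_v=m_1.$$
The variables $y$ involve only distinct nodes, so $q_w\le\sum_{v\ne w}p_v=m_1-p_w$. Thus Lemma 5.3 applies with $X=m_1$ and $Y=z_{12}$.

Its signals can be generated by randomly discarding some of the seeds that reach the target. Hence $a_1+\kappa a_{12}\ge z_{12}+\rho z_1$. By symmetry and $a_i\ge g(X_i)$, for both $i$ we have
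$$a_i+\kappa a_{12}\ge z_{12}+\rho z_i,\qquad a_i\ge\rho(z_{12}+z_i).$$

Let $U=u_1+u_2$. If $U=0$ then $\alpha(u)=0$, so assume $U>0$ and put $\theta=\min\{1,c/(\kappa U)\}$. Then (5) is at least
$$\sum_iu_i\big[\theta(a_i+\kappa a_{12})+(1-\theta)a_i\big]\ge\rho(u_1z_1+u_2z_2)+U\big(\rho+\theta(1-\rho)\big)z_{12}.$$
The coefficient of $z_{12}$ equals $\min\{U,\rho U+\rho^2c\}=\alpha(u)u_{12}$. Since $\rho\ge\alpha(u)$, the claim follows. □

### 5.3 Substitutable and interfering messages

**Lemma 5.5.** *Let $c\le0$. If (3) holds, as it does whenever $u$ is monotone, then $H(X)\ge\rho\,u(z)$ for every profile. If (3) fails, then $H(X)<\rho\,u(z)$ for some proper profile.*

*Proof.* Write
$$H(X)=u_{12}-(u_{12}-u_2)e^{-X_1}-(u_{12}-u_1)e^{-X_2}+c\,e^{-X_1-X_2}.$$
For monotone $u$, this function is concave and nondecreasing. Its values at $(0,0)$, $(1,0)$ and $(0,1)$ are $0$, $\rho u_1$ and $\rho u_2$. Also,
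$$H(1,1)=\rho(1-\rho)(u_1+u_2)+\rho^2u_{12}\ge\rho u_{12}.$$
Jensen's inequality gives $H(X)\ge H(m_1,m_2)\ge\rho\,u(z)$.

Now let $u_{12}<u_1$, and define $F(x)=H(x,1-x)-\rho(u_1x+u_2(1-x))$. Then $F(0)=F(1)=0$, and
$$eF'(1)=(e-1)(u_1-u_{12})-(e-2)(u_1-u_2),$$
$$e\big(H(1,\infty)-\rho u_1\big)=u_2-(e-1)(u_1-u_{12}).$$
So (3) says exactly that $F'(1)\le0$ and $H(1,\infty)\ge\rho u_1$.

Suppose first that (3) fails. If $F'(1)>0$, take $(z_1,z_2)=X=(x,1-x)$ for a rational $x$ slightly below 1. If $H(1,\infty)<\rho u_1$, take $z_1=1-\xi$, $z_{12}=\xi$ and $X=(1,1/\xi)$ for a small rational $\xi>0$. In each case the profile is proper and $H(X)<\rho\,u(z)$.

Suppose next that (3) holds, which implies $u_{12}>u_2$. Given a profile, put $x=m_1$ and $y=z_2$. Then $x+y\le1$ and $u(z)\le u_1x+u_2y$. The function $H$ is nondecreasing in $X_1$ and affine in $e^{-X_2}$, so
$$H(X)\ge\min\{H(x,\infty),\,H(x,y)\}.$$
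We show that both terms are at least $\rho(u_1x+u_2y)$.

The first term, $u_2+(u_{12}-u_2)g(x)$, is concave in $x$. It is at least $\rho(u_1x+u_2(1-x))$ at $x=0$ and $x=1$, and hence throughout $[0,1]$.

For the second term, write $H(x,y)=H_0(x,y)+(u_1-u_{12})g(x)e^{-y}$, where $H_0$ is the concave function belonging to the monotone triple $(u_{12},u_2,u_{12})$. This shows that $H(tx,ty)\ge tH(x,y)$ for $t\in[0,1]$. It therefore suffices to treat $x+y=1$, that is, to prove $F\ge0$.

The function $F''(x)=-(u_{12}-u_2)e^{-x}+(u_1-u_{12})e^{x-1}$ is increasing. Thus $F$ is concave on some interval $[0,x_0]$ and convex on $[x_0,1]$. On the second interval it lies above its tangent at 1, which is nonnegative there. On the first interval it is nonnegative because it is so at both endpoints. □

*Proof of Theorem 4.1(a) and of the algorithmic part of Theorem 4.2.* Consider a target with $c\le0$ that satisfies (3). As in Lemma 5.3, the probability of receiving neither message is at most $(1-a_1)(1-a_2)$. Equivalently, $a_{12}\le a_1a_2$. Hence (5) is at least $u_1a_1+u_2a_2+ca_1a_2$.

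For non-monotone $u$, Step 3 gives $a_i=g(X_i)$. For monotone $u$, it gives $a_i\ge g(X_i)$, and the last expression is nondecreasing in each $a_i$. In both cases the expected utility is at least $H(X)\ge\rho\,u(z)$.

Lemma 5.4 covers targets with $c>0$. Each bound involves only the triple of the target in question, so it also applies to user-dependent monotone triples. We may assume that the claimed ratio is positive, which gives $\varepsilon u_{12}\le u_1+u_2$ for all users. Lemma 5.1 then completes the proof, after rescaling $\varepsilon$.

In the remaining case, $u_2=0$ and $u_{12}<u_1$, we have $\sigma(S_1,S_2)\le\sigma(S_1,\emptyset)$. The single-message $(\rho-\varepsilon)$-approximation of [9] applies. □

## 6 TIGHTNESS

### 6.1 The reduction

The following lemma turns an affine upper bound into a hardness result. Its variable $s_3$ accounts for the viral message being sent from seeds intended for the effective one.

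**Lemma 6.1.** *Take finitely many proper profiles $(z^j,X^j)$ with positive rational weights $w_j$, and suppose that $W=\sum_jw_ju(z^j)>0$. Let $b_0,b_1,b_2\ge0$ satisfy*
$$G(s):=\sum_jw_jH\big(s_1X_1^j,\ s_2X_2^j+s_3X_1^j\big)\le b_0+b_1(s_1+s_3)+b_2s_2\tag{8}$$
*for all $s\in\mathbb R_{\ge0}^3$. Then, for every $\varepsilon>0$, the ratio $(b_0+b_1+b_2)/W+\varepsilon$ is NP-hard on ordered instances with probabilities in $\{0,1\}$. If (8) is assumed only for $s_3=0$, the conclusion holds without the word "ordered".*

*Proof.* Normalize so that $\sum_jw_j=1$. After increasing $b_1,b_2$ slightly, we may assume that $b_1:b_2=n_1:n_2$ for positive integers $n_1,n_2$. Take an instance from Theorem 3.1. The constants $t$ and $\delta$, and two integers $D$ and $K$, are fixed at the end.

*The gadget.* There are $D$ *slots* of each type $i\in\{1,2\}$. For each profile $j$, define a distribution $\mu_j$ on sets of slots as follows. Draw $T\sim z^j$. For each $i\in T$, choose a random nonempty set of type-$i$ slots that has expected size $X_i^j/m_i^j$ and is uniform given its size. For large $D$ this can be done with rational probabilities. Each type-$i$ slot is then included with probability $X_i^j/D$, and the set of types that occur has law $z^j$.

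*The network.* A *block* is a triple $(i,y,r)$ with $i\in\{1,2\}$, $y\in L$ and $r\in\{1,\dots,n_i\}$. It contains one *source* node for each label in $\Sigma_L$. The budget is the number of blocks, $B=(n_1+n_2)|L|$.

A *sink* node is described by the following experiment.

1. Choose $v\in R$ uniformly. Independently for each slot, of type $i$ say, choose a uniform edge $f=(y,v)$ at $v$ and a uniform $r\in\{1,\dots,n_i\}$. Assign $f$ and the block $(i,y,r)$ to the slot.
2. Choose $j$ with probability $w_j$. Independently for each $\ell'\in\Sigma_R$, draw $h(\ell')\sim\mu_j$.

A slot with edge $f$ *fires* on a label $\ell\in\Sigma_L$ if the slot belongs to $h(\phi_f(\ell))$. In that case, the source $\ell$ of its block has an edge to the sink. Edges from type-1 blocks have $p_1=p_2=1$. Edges from type-2 blocks have $p_1=0$ and $p_2=1$. The instance is therefore ordered.

The experiment has polynomially many outcomes, whose probabilities have a polynomially bounded common denominator. Create $M$ sinks, with multiplicities proportional to these probabilities. Take $M$ to exceed the number of sources by a sufficiently large constant factor. Then the sources and any seeded sinks contribute an arbitrarily small multiple of $M$ to the objective.

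*Value 1.* Fix a labeling that satisfies all edges. In each block $(i,y,r)$, seed the label of $y$ with message $i$. In every slot, the seeded label projects to the label $\ell'$ of $v$. The sink receives message $i$ exactly when $h(\ell')$ contains a slot of type $i$. The total utility is thus at least $MW$.

*Value at most $\delta$.* Fix any feasible solution. The *list* of a slot is the set of seeded labels in its block. Call an outcome of Step 1 *good* if all lists have size at most $K$ and all pairs (slot, label in its list) have distinct projections. We bound the three ways in which this can fail.

- The block of a slot is uniform among the blocks of its type, so its list has expected size at most $n_1+n_2$. The size exceeds $K$ with probability at most $(n_1+n_2)/K$.
- Given the block $(i,y,r)$, the edge is uniform at $y$. By smoothness, a list of size at most $K$ contains two labels with the same projection with probability at most $K^2/t$.
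- Fix two slots. Let $\zeta$ be the probability that both lists have size at most $K$ and their projections meet. Label each $y\in L$ by drawing $r$ as for the first slot and choosing a uniform label from the resulting list. Label each $v\in R$ by drawing an edge and a block as for the second slot and projecting a uniform label from its list. Use arbitrary labels for empty lists. In expectation this satisfies at least a $\zeta/K^2$ fraction of the edges, so $\zeta\le K^2\delta$.

An outcome is therefore good except with probability at most
$$2D(n_1+n_2)/K+2DK^2/t+4D^2K^2\delta.\tag{9}$$

Among the pairs (slot, label in its list), let $Ds_1$ count those of type 1 seeded with message 1. Let $Ds_3$ count those of type 1 seeded with message 2, and $Ds_2$ those of type 2 seeded with message 2. If $B_i$ seeds lie in blocks of type $i$, then
$$\mathbb E\big[b_1(s_1+s_3)+b_2s_2\big]\le\frac{b_1B_1}{n_1|L|}+\frac{b_2B_2}{n_2|L|}\le b_1+b_2.\tag{10}$$

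Condition on a good outcome and on $j$. Distinct pairs read distinct values of $h$, so they fire independently. **Since $S_1\cap S_2=\emptyset$, no pair carries both messages.** The two messages thus arrive independently, and they fail to arrive with probabilities
$$(1-X_1^j/D)^{Ds_1}\qquad\text{and}\qquad(1-X_2^j/D)^{Ds_2}(1-X_1^j/D)^{Ds_3}.$$
As $D\to\infty$, these tend to $e^{-s_1X_1^j}$ and $e^{-s_2X_2^j-s_3X_1^j}$. The convergence is uniform in $s$, because $0\le e^{-x}-e^{-(1+\eta)x}\le\eta$ for $x,\eta\ge0$.

The index $j$ is independent of Step 1. Hence the expected utility of the sink, given a good outcome, is at most $G(s)+o_D(1)$. By (8) and (10), its overall expected utility is at most $b_0+b_1+b_2+o_D(1)$, plus $\max(u_1,u_{12})$ times (9). Choosing $D$, then $K$, and then $t$ and $\delta$ makes the errors arbitrarily small.

For the last assertion, set $p_2=0$ on the edges leaving type-1 blocks. The same proof applies with $s_3=0$. □

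### 6.2 The matching bounds

*Proof of Theorem 4.1(b).* There are three cases, according to the value of $\alpha(u)$.

**Case 1: $c\le0$, where $\alpha(u)=\rho$.** We use the tangent bound $g(s)\le\rho+(s-1)/e$. If $u_2>0$, take the single profile with $z_2=1$ and $X=(0,1)$, for which $G(s)=u_2g(s_2)$. If $u_2=0$, take $z_1=1$ and $X=(1,0)$, for which $G(s)\le u_1g(s_1)$. In either case, Lemma 6.1 shows that $\rho+\varepsilon$ is NP-hard. This case does not use monotonicity.

**Case 2: $0<c\le\kappa(u_1+u_2)$, where $\alpha(u)=\gamma\rho+(1-\gamma)\rho^2$.** Take the single profile with $z_{12}=1$ and $X=(1,1)$, and put $b_i=(u_i+c\rho)/e$. Since $g(1+x)=\rho+g(x)/e$, for $x,y\ge-1$ we have
$$H(1+x,1+y)=H(1,1)+b_1x+b_2y-\big[b_1d(x)+b_2d(y)-ce^{-2}g(x)g(y)\big].$$

We claim that the bracket is nonnegative. From $u_1+u_2\ge c$ we get $e^2b_1b_2\ge c^2\rho(1+\rho)>c^2$. Since $\Psi>\frac15$ on $[-1,\infty)$,
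$$b_1d(x)+b_2d(y)\ge\tfrac25\sqrt{b_1b_2}\,|g(x)g(y)|\ge ce^{-2}|g(x)g(y)|,$$
which proves the claim.

Now $G(s)=H(s_1,s_2+s_3)$ and $b_1\ge b_2$. Thus (8) holds with $b_0=H(1,1)-b_1-b_2$, and evaluating at $s=0$ shows that $b_0\ge0$. The resulting ratio is $H(1,1)/u_{12}=\gamma\rho+(1-\gamma)\rho^2$.

**Case 3: $c>\kappa(u_1+u_2)$, where $\alpha(u)=\gamma$.** For $j=1,\dots,J$, let $\eta_j=2^{-j}$. Take the profile with $z_{12}=\eta_j$, $z_\emptyset=1-\eta_j$ and $X=(\eta_j,\eta_j)$, and give it weight $1/(J\eta_j)$. Then $W=u_{12}$. With $\bar s=s_1+s_2+s_3$,
$$G(s)\le u_1s_1+u_2(s_2+s_3)+\frac cJ\sum_{j=1}^J\frac{\min\{1,\eta_j\bar s\}^2}{\eta_j}.$$
The terms with $\eta_j\bar s\le1$ form a geometric series with sum at most $2\bar s$, and so do the remaining terms. Since $u_2\le u_1$, inequality (8) holds with $b_0=0$ and $b_i=u_i+4c/J$. The resulting ratio tends to $\gamma$ as $J$ grows. □

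*Proof of the hardness part of Theorem 4.2.* Case 1 shows that $\rho+\varepsilon$ is NP-hard. It remains to treat $u_2>0$ when (3) fails. By Lemma 5.5, there are a proper profile $(z,X)$ and a number $h_0$ with $H(X)<h_0<\rho\,u(z)$.

Use both profiles of Case 1, giving weight $1/u_i$ to the one with $z_i=1$. Add $(z,X)$ with a small rational weight $\eta>0$, so that $W=2+\eta\,u(z)$. Because $u_{12}<u_1$, the contribution $G_0$ of the first two profiles satisfies
$$G_0(s)\le g(s_1+s_3)+g(s_2)-(1-u_2/u_1)e^{-s_1}g(s_3).$$

Let $A(s)=2\rho+(s_1+s_2+s_3-2)/e$, and suppose that $u_1>u_2$. The function $A-G_0$ is continuous and nonnegative, vanishes only at $s^*=(1,1,0)$, and tends to infinity with $\|s\|$.

On some neighborhood of $s^*$, the third profile contributes at most $\eta h_0$. Outside this neighborhood, $A-G_0$ is bounded below by a positive constant, whereas the third profile contributes at most $\eta u_1$. For small $\eta$ we therefore have $G\le A+\eta h_0$ everywhere. Lemma 6.1 applies with the ratio
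$$\frac{2\rho+\eta h_0}{2+\eta\,u(z)}<\rho.$$
If $u_1=u_2$, we apply the same argument on the plane $s_3=0$ and use the last assertion of Lemma 6.1. □

## 7 CONCLUSION & FUTURE WORK

For every monotone utility, the approximation threshold of UBIM has a closed form. It equals $1-1/e$ up to $u_{12}=u_1+u_2$ and then decreases, becoming $(u_1+u_2)/u_{12}$ once $u_{12}\ge(1+\kappa)(u_1+u_2)$. Knowing that the less valuable message is the more viral one does not raise it.

Several questions remain. For non-monotone triples with $u_2>0$ that violate (3), we have shown that the threshold is below $1-1/e$, but we have not determined it. Algorithm 1 takes time $n^{O(\varepsilon^{-4})}$ on small budgets, and it would be useful to have an algorithm polynomial in $1/\varepsilon$ for all budgets. Finally, Lemma 5.3 is specific to two messages, and the case of three or more complementary messages with disjoint seeds is open.
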